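# Minimax regret for low-rank bandits when users arrive in an arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-rank bandit has $m$ users, $n$ items and an unknown $m\times n$ matrix of mean rewards of rank at most $r$. In each of $T$ rounds a user arrives, is offered an item, and returns a noisy reward. Treating the users separately gives regret of order $\sqrt{mnT}$, whereas counting parameters suggests $\sqrt{(m+n)T}$. For general low-rank matrices, the known improvements on the first rate need users who are drawn at random or served simultaneously.

We remove this requirement and find two different rates. For every arrival sequence fixed in advance, the rate $\sqrt{(m+n)T}$ is attainable up to a factor $n^\delta(r\log(mnT))^{O(1/\delta)}$, for any $\delta>0$. We assume no incoherence, conditioning or gaps. If arrivals may react to past rewards, this rate is unattainable. For $m\le n$ and large $T$, every learner can be forced to incur regret $m^{1/4-\delta}\sqrt{nT}$, at a rank that depends only on $\delta$.

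The lower bound holds even when each user appears in one uninterrupted session. In that model we give a learner with matching exponents. For square matrices, the exponent of $n$ in the minimax regret thus rises from $1/2$ to $3/4$.

**Keywords:** low-rank bandits, online matrix completion, minimax regret, adaptive adversary, induced matchings

## 1 Introduction

### 1.1 Background

Low-rank bandits describe a recommender that uses the feedback of some users to serve others. Let $M\in[-1,1]^{m\times n}$ be unknown. In round $t$ the learner sees a user $i_t\in[m]$, chooses an item $j_t\in[n]$, and observes a reward with mean $M_{i_tj_t}$. Its regret is

$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_jM_{i_tj}-M_{i_tj_t}\Big).$$

When $M$ has only $r$ distinct rows and users are drawn independently, Lee et al. (2023) obtain regret $\widetilde O(\sqrt{r^3(m+n)T})$. See Pal et al. (2023) and Lu and Zhang (2026) for further work on that model. Lee et al. also ask whether $mn$ can be replaced by $\mathrm{poly}(r)(m+n)$ for all matrices of rank $r$. Jedra et al. (2024) restate this as an open question, and prove the bound $\widetilde O(r^{5/4}(m+n)^{3/4}\sqrt T)$ for incoherent, well-conditioned matrices. When all users are served in each round, Jain and Pal (2023) treat rank one, and Baby and Pal (2024) treat matrices with a few extreme items.

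Random or simultaneous arrival lets the learner return to any user after it has learned from the others. This fails in the simplest alternative, where users come one after another and never return. Our goal is to determine the minimax regret without a distributional assumption on arrivals.

### 1.2 Outline and contributions

Section 2 reduces regret minimization to a completion problem in which each user can inspect only a few entries of its row. Section 3 supplies our main tool: a small family of rules that predict where a preliminary estimate of a low-rank matrix is wrong.

**Oblivious arrivals.** In Section 4 we learn a good rule when the arrival sequence is fixed in advance. Users may overlap, pause and leave in any pattern.

**Adaptive arrivals.** In Section 5 users may leave in response to their rewards. This can hide the rare observations that reveal the shared structure. We quantify the resulting loss from below and from above.

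**Summary of new contributions.** For fixed rank, and up to logarithmic factors, we prove:

(a) regret at most $n^\delta\sqrt{(m+n)T}$ for all oblivious arrivals (Theorem 5);

(b) regret at least $m^{1/4-\delta}\sqrt{nT}$ for adaptive arrivals, when $m\le n$, $T\ge n^9$ and the rank is a large enough constant (Theorem 6);

(c) regret at most $m^{1/4}\sqrt{nT}$ for adaptive sessions, when $m\le n$ (Theorem 7).

These results are statistical. Our learners enumerate exponentially large sets, and we do not optimize the dependence on $r$.

### 1.3 Notation

We assume $n\ge2$ and $1\le r\le\min(m,n)$, and put

$$L=\lceil10^4\log(2mnT)\rceil,\qquad\Lambda=rL.$$

The letter $C$ denotes an absolute constant. A $q$-*sample* of a set contains each element independently with probability $q$. *With high probability* means with probability at least $1-10mne^{-L}$.

We use two standard facts. First, let $I_t$ be adapted indicators with conditional means $p_t$. Each of the inequalities

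$$\sum I_t\le2\sum p_t+y,\qquad\sum p_t\le2\sum I_t+2y\tag{1}$$

fails with probability at most $e^{-y}$. Indeed, $\exp\sum(I_t-2p_t)$ and $\exp\sum(p_t/2-I_t)$ are supermartingales.

Second, every finite set of vectors contains a basis of its span in which all its members have coefficients in $[-1,1]$. By Cramer's rule, a basis of maximal volume works. It is called a *barycentric spanner* (Awerbuch and Kleinberg, 2008).

## 2 Preliminaries

### 2.1 Main assumptions

The first assumption holds throughout. The learner knows $m,n,r$ and $T$.

**Assumption 1.** $M$ has rank at most $r$. The successive rewards of a pair $(i,j)$ are i.i.d. and $1$-subgaussian with mean $M_{ij}$, independently across pairs.

We consider two models of arrival.

**Assumption 2 (oblivious arrivals).** The sequence $i_1,\dots,i_T$ is unknown and fixed in advance.

**Assumption 3 (adaptive sessions).** The user $i_t$ may depend on $M$ and on all earlier users, items and rewards. The visits of each user occupy consecutive rounds.

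By conditioning, Assumption 2 includes every random arrival process that is independent of the rewards and of the learner's randomness.

### 2.2 From regret to completion

Fix $\eta\in[(16T^2)^{-1},1]$ and let $\mathcal G=\frac{\eta}{4r}\mathbb Z^r\cap[-1,1]^r$, so that $\log|\mathcal G|\le\Lambda$. In the *completion problem* there is an unknown table $Y$ with

$$|Y_{ij}-\langle u_i,v_j\rangle|\le\eta\quad\text{for all }i,j,\qquad u_i,v_j\in\mathcal G.\tag{2}$$

At most $m$ users take part. User $i$ brings a nonempty set $E_i\subseteq[n]$ and makes a prescribed number of successive *probes*. A probe names some $j\in E_i$ and, when it ends, reveals $Y_{ij}$. After the user's last probe, the learner must estimate $Y_{ij}$ for every $j\in E_i$. A user may leave at any point.

In the oblivious case, the sets $E_i$ and the timing of all probes and departures are fixed in advance. In the session case, users act one at a time. Their identities, sets and departure times may then depend on $Y$ and on the past.

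A $(P,\Gamma)$-*scheme* provides, for every $\eta$ and every integer $k\ge1$, a procedure with at most $Pk$ probes per user and the following guarantee. With probability at least $1-e^{-L/2}$, at most $P\Gamma/k$ of the users who finish receive some estimate with error above $P\eta$. We call those users *lost*.

**Proposition 1.** *In either arrival model, a $(P,\Gamma)$-scheme with $P\ge1$ and $\Gamma\ge m$ yields a learner with $R_T\le CP^3L^3\sqrt{\Gamma T}$.*

The proof, in Appendix A, uses phased elimination with a separate clock for each user. The scheme must be accurate on all of $E_i$, since one wrong entry can hide the user's best item.

## 3 Localization of the errors of a preliminary fit

Our procedures consist of *passes* of $5k$ probes, some of which may be idle. We assume $k\ge L$, at the cost of a factor $L$ in the number of probes. By (1), the probes requested below fit into their pass with high probability. An overflow counts as a failure.

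In the oblivious case, a user's results from a pass are shared only when it finishes that pass, and no pass uses results from a later pass. Conditionally on earlier passes, the input of a pass and the order in which users finish it are therefore deterministic.

Throughout this section, $|E_i|\le d$ for an integer $k<d\le n$, and $q=k/d$.

### 3.1 A fit and a partition into cells

**Pass 1.** Maintain a set $V$ of assignments of vectors in $\mathcal G$ to all users and items. Initially $V=\mathcal G^{m+n}$. Each $f\in V$ gives a matrix $(f_{ij})$ of inner products.

User $i$ probes a $q$-sample of $E_i$. When it finishes, delete every $f$ that differs from $Y$ by more than $\eta$ on this sample. Then draw $f$ uniformly from $V$ and set $F_{ij}=f_{ij}$ for $j\in E_i$. By (2), $V$ is never empty.

Write $D_{ij}=Y_{ij}-F_{ij}$, and call the entry $(i,j)$ an *error* if $|D_{ij}|>\eta$.

**Pass 2.** This pass divides each column into *cells*. User $i$ scans $E_i$ and tosses a coin of bias $q$ for each entry. On heads it immediately starts a probe of that entry.

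When the user finishes, each of its entries $(i,j)$ joins the current cell of column $j$. That cell is closed, and a new one opened, if it now has $d$ entries or if $(i,j)$ is a probed error. In the session case, if a user leaves during the pass, we close the current cell of every column in which it found an error or had an unfinished probe.

**Proposition 2.** *In both arrival models, with high probability:*

*(a) there are at most $2(m+n)\Lambda/q$ errors;*

*(b) there are at most $8(m+n)\Lambda$ cells;*

*(c) each cell contains at most $h:=2L/q$ errors.*

The proof is in Appendix B. From now on we work on this event.

### 3.2 A small family of experts

Fix an order $\prec$ on users who have finished Pass 2, sets $O_i\subseteq E_i$, and a number $0<w\le n$. Put

$$\ell=\frac w{2\Lambda},\qquad\sigma=\frac{16(m+n)\Lamb da^3}{w},\qquad H=\frac{(m+n)\Lambda^6}{w}.$$

A *guess* is a set $S\subseteq[m]$ of at most $\sigma$ users, together with vectors $g_s\in\mathcal G$ for $s\in S$. It is *truthful* if $g_s=u_s$ for all $s\in S$.

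A guess produces a list of items for each user, in the order $\prec$. It stores a matrix $B_c$ for each cell $c$, initially $\frac{\eta^2}{r+1}I_{r+1}$. For the current user $i$ and $j\in O_i$, let $c$ be the cell of $(i,j)$, and define

$$z_{ij}(u)=(u,F_{ij})\in\mathbb R^{r+1},\qquad Q_{ij}(u)=\big(z_{ij}(u)^\top B_c^{-1}z_{ij}(u)\big)^{1/2}.$$

Let $Z_i(u)=\{j\in O_i:Q_{ij}(u)>1\}$. The list for user $i$ is

$$\mathcal L_i=\big\{j\in O_i:\ Q_{ij}(u)>r+1\text{ for some }u\in\mathcal G\text{ with }|Z_i(u)|\le\ell\big\}.$$

Afterwards, if $i\in S$, the guess adds $z_{ij}(g_i)z_{ij}(g_i)^\top$ to the matrix of the cell of $(i,j)$, for every $j\in Z_i(g_i)$. None of this requires a probe.

User $i$ is *exceptional* for the guess if $|Z_i(u_i)|>\ell$. An *expert* is an $L$-tuple of guesses, and its list is the union of their lists.

**Proposition 3.**

*(a) There are at most $e^H$ experts, and each lists at most $w$ items per user.*

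*(b) Consider a truthful guess, a number $\theta\ge\eta$, a user $i$ who is not exceptional, and $j\in O_i$ with $|D_{ij}|>\Lambda^2\theta$. Then $j\in\mathcal L_i$, unless the cell of $(i,j)$ contains an entry $(s,j)$ with $s\in S$, $s\prec i$, $j\in O_s$ and $|D_{sj}|>\theta$.*

*(c) For every set $A$ of users and $\pi\in(0,1]$, there is a random truthful guess with $S\subseteq A$ and $\mathbb P(s\in S)\le\pi$ for all $s$, for which the expected number of exceptional users in $A$ is at most $\sigma/\pi$.*

*Proof.* (a) The number of experts is at most $(m|\mathcal G|+1)^{L\sigma}\le e^{2\Lambda L\sigma}\le e^H$.

Take a barycentric spanner of $\{(u,1):u\in\mathcal G,\ |Z_i(u)|\le\ell\}$. It has at most $r+1$ members. Since $Q_{ij}(u)$ is a seminorm of $(u,1)$, each $j\in\mathcal L_i$ belongs to $Z_i(u)$ for some member $(u,1)$ of the spanner. Hence $|\mathcal L_i|\le(r+1)\ell\le w/L$.

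(b) A cell receives at most $m$ updates, each by a vector of norm at most $r+1$. Its determinant therefore grows by a factor of at most $(1+m(r+1)^3/\eta^2)^{r+1}\le2^\Lambda$. Each update at least doubles the determinant. So a cell receives at most $\Lambda$ updates.

Suppose the cell has no entry of the stated kind, and let $y=(v_j,-1)$. By (2), every earlier update vector $z$ satisfies $|\langle z,y\rangle|\le\theta+\eta\le2\theta$. Thus $y^\top B_cy\le\eta^2+4\Lambda\theta^2\le5\Lambda\theta^2$. If $j\notin\mathcal L_i$, then $Q_{ij}(u_i)\le r+1$, and Cauchy–Schwarz gives

$$|D_{ij}|\le\eta+|\langle z_{ij}(u_i),y\rangle|\le\eta+(r+1)\sqrt{5\Lambda}\,\theta\le\Lambda^2\theta.$$

This is a contradiction.

(c) Go through $A$ in order. Put each exceptional user into $S$ with probability $\pi$, with its true vector. Each member of $S$ causes more than $\ell$ updates, so $|S|\le8(m+n)\Lambda^2/\ell=\sigma$. The expected number of exceptional users in $A$ is $\mathbb E|S|/\pi$. ∎

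We note for later use that $H\ge L$ and $H\ge L\sigma$.

**Remark 1 (relation to existing techniques).** Locating a sparse set from a short description is the idea of the container method of Kleitman and Winston (1982). Experts that guess a few special rounds appear in Ben-David et al. (2009), and determinant doubling in Abbasi-Yadkori et al. (2011). Here the fitted value is appended to the latent vector. This is why $F$, whose rows are fitted at different times, need not have low rank.

## 4 Regret under oblivious arrivals

Selecting an expert from random probes runs into a difficulty. A few exceptional users with many errors can outweigh many ordinary users with one error each. We therefore remove such users first. When a probe finds an error, later users inspect the same cell and are dropped if they also find an error there. Krishnamurthy and Singh (2013) similarly observe a whole column after a test flags it.

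Fix an integer $1\le J\le L$ and set

$$K=n^{1/J},\qquad w=\frac d{4J},\qquad N=K^2\Lambda^4H.$$

A dropped user idles for the rest of the procedure and receives arbitrary estimates.

**Algorithm 1: Clean$(\theta,x)$.** The input consists of sets $O_i$, a threshold $\theta\ge\eta$ and a number $x\ge N/q$. Put $\rho=N/x$.

*Pass A.* Each user probes a $\rho$-sample of $O_i$. If a sampled entry has $|D_{ij}|>\theta$, mark its cell and drop the user. Let $\prec$ be the order in which users finish this pass. Run the experts on the input sets $O_i$ in this order. Each expert starts with weight one.

*Pass B.* Each remaining user $i$ does the following.

1. Collect the entries of $O_i$ in cells marked by users $s\prec i$. If there are more than $k$, drop the user. Otherwise probe them, and drop the user if one has $|D_{ij}|>\theta$.
2. Probe a new $\rho$-sample of $O_i$.
3. At the end of the pass, remove from $O_i$ every item listed by experts holding at least half of the current weight.
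4. If the new sample contains an item that is still in $O_i$ and has $|D_{ij}|>\Lambda^2\theta$, take the first such item. Halve the weight of each expert that did not list it.

The last two steps are the weighted majority rule of Littlestone and Warmuth (1994).

**Proposition 4.** *Suppose at most $x$ entries of the input sets have $|D_{ij}|>\theta$. Under oblivious arrivals, with high probability, Algorithm 1 drops at most $9LNd/k$ users, and the output sets of the undropped users who finish contain at most $x/K$ entries with $|D_{ij}|>\Lambda^2\theta$. Each set $O_i$ loses at most $2w$ items.*

At most $J$ applications make $F$ reliable on all but $d/2$ entries of most rows. We then repeat the construction on the remaining entries. Appendix C gives the details.

**Theorem 5.** *Under Assumptions 1 and 2, for every $\delta\in(0,1)$ there is a learner with*

$$R_T\le n^\delta\Lambda^{C/\delta}\sqrt{(m+n)T}.$$

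**Remark 2 (optimality).** For $T\ge m+n$, regret of order $\sqrt{(m+n)T}$ is unavoidable already at rank one. Identical rows give an $n$-armed bandit. A single nonzero column gives $m$ independent two-armed problems. The standard lower bounds apply to both (Auer et al., 2002). With the best choice of $\delta$, Theorem 5 is within a factor $\Lambda^C\exp(C\sqrt{\log n\,\log\Lambda})$ of this rate.

## 5 Regret under adaptive arrivals

### 5.1 Minimax lower bounds

**Theorem 6.** *For every $\delta\in(0,1/4)$ there are $r=O(\delta^{-3})$, $c_\delta>0$ and $m_\delta$ with the following property. If $m_\delta\le m\le n$ and $T\ge n^9$, then for every learner there is an instance satisfying Assumptions 1 and 3, with rewards in $\{-1,1\}$, on which*

$$R_T\ge c_\delta\,m^{1/4-\delta}\sqrt{nT}.$$

The proof is in Appendix D. Users belong to classes, and a known low-rank matrix gives each class many plausible items. A hidden rank-one perturbation improves one plausible item for each of many classes.

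A user leaves whenever an item has accumulated strong evidence of being good, whether that evidence is real or due to chance. If it is real, the later users of that class are ones on whom the perturbation vanishes. The learner can therefore never confirm a discovery.

### 5.2 A procedure for sessions

The remedy is to treat an interrupted probe as a discovery. Put $\Gamma=\sqrt{mn(m+n)}$ and $w=\Gamma/m$, and suppose $w\le k<n$. Call an entry *large* if $|D_{ij}|>\Lambda^2\eta$.

**Algorithm 2.** Each user makes Passes 1 and 2 with $d=n$. The experts use $O_i=E_i$ and the order of arrival, and start with weight one. User $i$ then makes a third pass.

1. Let $\omega_j$ be the fraction of the weight held by experts listing $j$. Put $p_j=\min\{1,\ q+k\omega_j/w\}$ for $j\in E_i$.
2. Probe every item with $p_j=1$.
3. Scan the other items. For each, toss a coin of bias $p_j$ and start a probe on heads. A *hit* occurs if the probed entry is large or the user leaves during the probe.
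4. At the first hit, say at $j$, end the scan. Multiply by $1+q/p_j$ the weight of every expert listing $j$.
5. Output $Y_{ij}$ where $p_j=1$, and $F_{ij}$ elsewhere.

Note that $\sum_jp_j\le2k$. The importance weighting in step 4 follows Exp4 (Auer et al., 2002).

### 5.3 Upper bounds

**Theorem 7.** *Under Assumptions 1 and 3, there is a learner with*

$$R_T\le\Lambda^C\big(mn(m+n)\big)^{1/4}\sqrt T.$$

Theorems 5–7 and Remark 2 determine both exponents.

**Corollary 8 (minimax exponents).** *Let $m=n\to\infty$ and $n^9\le T\le n^{O(1)}$. Let $r\to\infty$ with $r=n^{o(1)}$. The minimax regret is*

$$n^{1/2+o(1)}\sqrt T\ \text{ under oblivious arrivals},\qquad n^{3/4+o(1)}\sqrt T\ \text{ under adaptive sessions}.$$

**Remark 3 (what remains open).** We do not know whether the subpolynomial factor in Remark 2 can be replaced by $\mathrm{poly}(\Lambda)$. Theorem 6 also applies to adaptive users who may leave and return, but Theorem 7 does not cover them. We do not claim that Theorem 7 is sharp when $m\gg n$.

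#### 5.3.1 Comparison with existing rates

For independently drawn users and general rank-$r$ matrices, Lee et al. (2023) obtain $\widetilde O((m+n)^{1/(3r+2)}T^{(3r+1)/(3r+2)})$. The bound $(m+n)^{3/4}\sqrt T$ of Jedra et al. (2024) requires bounded incoherence and condition number and a nearly uniform user distribution. At fixed rank, Theorem 5 improves both rates and drops these requirements. The algorithm of Jedra et al. has the advantage of being computationally efficient.

For arbitrary arrivals, we know of no earlier $\sqrt T$ bound for general low-rank matrices that improves on $\sqrt{mnT}$. The regression reduction of Foster and Rakhlin (2020) gives $\widetilde O(\sqrt{rn(m+n)T})$. Azizi et al. (2022) study tasks arriving in sequence, under the different assumption that few arms are ever optimal.

The guarantees of Abbasi-Yadkori et al. (2011) and Foster and Rakhlin (2020) hold for adaptive contexts at no extra cost. By Theorem 6, no analysis with that property can give the rate $\sqrt{(m+n)T}$ for all matrices of bounded rank.

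## References

- Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.
- Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74.
- Azizi, M., Duong, T., Abbasi-Yadkori, Y., György, A., Vernade, C. and Ghavamzadeh, M. (2022). Non-stationary bandits and meta-learning with a small set of optimal arms. Preprint.
- Baby, D. and Pal, S. (2024). Online matrix completion: a collaborative approach with hott items. arXiv:2408.05843.
- Behrend, F. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci.* 32.
- Ben-David, S., Pál, D. and Shalev-Shwartz, S. (2009). Agnostic online learning. *COLT*.
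- Foster, D. and Rakhlin, A. (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*.
- Goel, A., Kapralov, M. and Khanna, S. (2012). On the communication and streaming complexity of maximum bipartite matching. *SODA*.
- Jain, P. and Pal, S. (2023). Online low rank matrix completion. *ICLR*.
- Jedra, Y., Réveillard, W., Stojanovic, S. and Proutiere, A. (2024). Low-rank bandits via tight two-to-infinity singular subspace recovery. *ICML*.
- Kleitman, D. and Winston, K. (1982). On the number of graphs without 4-cycles. *Discrete Math.* 41.
- Krishnamurthy, A. and Singh, A. (2013). Low-rank matrix and tensor completion via adaptive sampling. arXiv:1304.4672.
- Lee, C.-W., Liu, Q., Abbasi-Yadkori, Y., Jin, C., Lattimore, T. and Szepesvári, C. (2023). Context-lumpable stochastic bandits. *NeurIPS*.
- Littlestone, N. and Warmuth, M. (1994). The weighted majority algorithm. *Inform. and Comput.* 108.
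- Lu, C. and Zhang, Z. (2026). Optimal online regret for context-lumpable bandits. arXiv:2610.18258.
- Pal, S., Suggala, A., Shanmugam, K. and Jain, P. (2023). Optimal algorithms for latent bandits with cluster structure. arXiv:2301.07040.
- Ruzsa, I. and Szemerédi, E. (1978). Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18.

# Supplement

## A Proofs of Section 2

*Proof of Proposition 1.* We may assume $P\le T$, since $R_T\le2T$.

**The learner.** For $\tau=1,2,4,\dots$, *epoch* $\tau$ of a user consists of its visits numbered $\tau,\dots,2\tau-1$. At most $\min(m,T/\tau)$ users enter it. Put

$$\varepsilon_*=\max\big\{\sqrt{\Gamma/T},\ \tau^{-1}\sqrt{T/\Gamma}\big\}.$$

A user starts the epoch with $E_i=[n]$ and goes through phases $\varepsilon=2,1,\frac12,\dots$ while $\varepsilon\ge\varepsilon_*$. Each pair $(\tau,\varepsilon)$ has its own copy of the scheme, shared by all users, with

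$$\eta=\frac\varepsilon{16P},\qquad k=\big\lceil\varepsilon\tau\sqrt{\Gamma/T}\big\rceil\le2\varepsilon\tau\sqrt{\Gamma/T}.$$

A probe offers one item on $\lceil8L/\eta^2\rceil$ successive visits of the user and returns the average reward. Repeated probes of an entry return the first average.

At the end of a phase, keep in $E_i$ the items whose estimates are within $\varepsilon/4$ of the largest. After the last phase, offer any item of $E_i$. A user whose epoch ends during a phase leaves that copy of the scheme.

**Validity of the completion model.** A barycentric spanner of the rows of $M$ gives a factorization with both factors in $[-1,1]^r$. Rounding them toward zero gives $u_i,v_j\in\mathcal G$ with $|M_{ij}-\langle u_i,v_j\rangle|\le\eta/2$.

Draw the rewards for every $(\tau,\varepsilon,i,j)$ in advance. This defines a table $Y$ of averages for each copy. With high probability $|Y_{ij}-M_{ij}|\le\eta/2$ for all entries, so (2) holds. Condition on these rewards. In the oblivious case, also condition on the coins of earlier phases, which determine all sets $E_i$.

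There are at most $L^2$ copies. Hence all guarantees hold together with probability at least $1-1/T$. The complementary event contributes at most $2$ to the regret.

**Regret.** If a user is not lost in phase $\varepsilon$, its estimates are within $\varepsilon/8$ of $M$. By induction, a user not yet lost in the epoch enters phase $\varepsilon$ with an optimal item in $E_i$, and with all items of $E_i$ within $\varepsilon$ of optimal. Such users incur in that phase a total regret of at most

$$\frac T\tau\cdot Pk\lceil8L/\eta^2\rceil\cdot\varepsilon\le CP^3L\sqrt{\Gamma T}.$$

The sets $E_i$ only shrink. So the users first lost in phase $\varepsilon$ incur at most $(P\Gamma/k)\,\varepsilon\tau\le P\sqrt{\Gamma T}$ in the rest of the epoch.

After the last phase, the users who were never lost incur at most $\min(m\tau,T)\,\varepsilon_*\le\sqrt{\Gamma T}$, because $\Gamma\ge m$. Summing over phases and epochs proves the claim. ∎

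## B Proofs of Section 3

*Proof of Proposition 2.* (a) Let $V$ be the set of assignments just before the update of user $i$. In both models it is independent of this user's sampling coins. Let $V'$ and $f^i$ be the set and the assignment that result if the user finishes.

Let $a(f)$ count the $j\in E_i$ with $|f_{ij}-Y_{ij}|>\eta$. Then

$$\mathbb E\Big[\frac{|V'|}{|V|}e^{qa(f^i)}\,\Big|\,V,E_i\Big]=\frac1{|V|}\sum_{f\in V}(1-q)^{a(f)}e^{qa(f)}\le1.$$

By Markov's inequality and a union bound, $qa(f^i)\le\log(|V|/|V'|)+L$ for all users, with probability at least $1-me^{-L}$. The logarithms telescope over the users who finish. The number of errors is thus at most $((m+n)\Lambda+mL)/q$.

(b) There are $n$ initial cells. At most $m$ cells are closed because of their size, and at most $m$ because of an unfinished probe. By (1) and (a), at most $4(m+n)\Lambda+L$ errors are probed. The sum is at most $8(m+n)\Lambda$.

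(c) Consider the coins tossed for the errors of one column, in the order in which users are processed. In the session case, include the coins of users who leave. Every head closes the current cell.

A cell with more than $h$ errors therefore requires at least $h-1\ge L/q$ consecutive tails. There are at most $mn$ places where such a run can start, so its probability is at most $mne^{-L}$. ∎

## C Proofs of Section 4

*Proof of Proposition 4.* Every expert lists at most $w$ items, so at most $2w$ items are listed by half of the weight. This proves the last assertion. Let $X$ be the set of input entries with $|D_{ij}|>\theta$.

**Step 1: dropped users.** By (1), at most $2\rho x+L\le3N$ cells are marked. They contain at most $3Nh$ errors and at most $3Nd$ entries. A dropped user owns one of these errors, or more than $k$ of these entries. The number of dropped users is therefore at most $3Nh+3Nd/k\le9LNd/k$.

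**Step 2: surviving users.** For a user $i$ who finishes Pass A, let $a_i$ be the number of its entries in $X$. Consider the cells containing these entries. Let $c_i\ge a_i$ count the entries of $X$ in these cells that belong to users $s\preceq i$.

If Pass A samples any of these $c_i$ entries, then $i$ cannot finish Pass B undropped. Since arrivals are oblivious, these entries do not depend on the samples. The probability that none is sampled is at most $e^{-\rho c_i}$.

Let $A$ be the set of users who finish Pass B undropped. With high probability,

$$a_i\le c_i\le L/\rho\qquad\text{for all }i\in A.\tag{3}$$

Condition on Pass A. This fixes $A$ and the lists of all experts.

**Step 3: a good expert.** Call an input entry a *target* if its user belongs to $A$ and $|D_{ij}|>\Lambda^2\theta$. All targets lie in $X$. Put $\phi=1/(100LK)$.

For $a=1,2,4,\dots$, let $A_a=\{i\in A:a\le a_i<2a\}$. At most $L$ of these sets are nonempty. Apply Proposition 3(c) to each nonempty $A_a$ with $\pi_a=a\rho\phi/L$. By (3), $\pi_a\le1$.

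In expectation, the exceptional users of $A_a$ own at most $2a\sigma/\pi_a$ targets. By Proposition 3(b), the expected number of missed targets of the other users of $A_a$ is at most

$$\pi_a\sum_{i\in A_a}c_i\le\phi\,a|A_a|.$$

Combine these guesses into an expert, padding with empty guesses. Since $\sum_aa|A_a|\le x$ and $L\sigma\le H$, some expert misses a number $\mu$ of targets satisfying

$$\mu\le\phi x+\frac{2LH}{\rho\phi}.\tag{4}$$

This expert does not depend on the new samples of Pass B.

**Step 4: selection.** Let $U$ be the number of weight updates, and $U^*$ the number that penalize this expert. Each update multiplies the total weight by at most $3/4$. Hence $2^{-U^*}\le e^H(3/4)^U$, which gives $U\le3U^*+4H$. By (1), $U^*\le2\rho\mu+L$.

Let $b_i$ be the number of targets left in the output set of $i\in A$. It is determined before the user's new sample is used, and $\rho b_i\le L$ by (3). The conditional probability that this user causes an update is at least $1-e^{-\rho b_i}\ge\rho b_i/(2L)$. The second inequality of (1), followed by (4), gives

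$$\sum_{i\in A}b_i\le\frac{4L}\rho(U+L)\le24L\mu+\frac{32LH}\rho\le\frac{x}{4K}+\frac{5000L^3KH}{N}\,x\le\frac xK.$$

The last step uses $N\ge10^4L^3K^2H$. ∎

*Proof of Theorem 5.* Let $J=\lceil6/\delta\rceil$. If $J>L$, the claimed bound exceeds $2T$, so assume $J\le L$. We construct a scheme. Starting from $d=n$, repeat the following stage while $d>k$.

1. Make Passes 1 and 2. Set $O_i=E_i$, $\theta=\eta$ and $x=2(m+n)\Lambda/q$.
2. While $x\ge N/q$, run Clean$(\theta,x)$ and replace $(\theta,x)$ by $(\Lambda^2\theta,x/K)$.
3. Record $F_{ij}$ as the estimate for $j\in O_i$. Replace $E_i$ by $E_i\setminus O_i$, and $d$ by $\lfloor d/2\rfloor$.

Once $d\le k$, probe all remaining entries. The sequence of passes is deterministic.

Initially $xq/N<n=K^J$, so a stage calls Clean at most $J$ times. These calls remove at most $2wJ=d/2$ items from $O_i$, which justifies the new value of $d$. Propositions 2 and 4 show inductively that every call satisfies the hypothesis of Proposition 4.

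At the end of a stage, fewer than $N/q$ undropped users have a recorded estimate with error above $\Lambda^{2J}\eta$. Together with the dropped users, this makes at most

$$(9LJ+1)\frac{Nd}k\le\frac{K^2\Lambda^{14}(m+n)}k$$

users. There are at most $L$ stages and $O(L^2)$ high-probability events. A user makes at most $\Lambda^4k$ probes, even after replacing $k$ by $kL$ to ensure $k\ge L$.

We thus have a $(P,m+n)$-scheme with $P=n^{2/J}\Lambda^{2J+15}$. Proposition 1 completes the proof. ∎

## D Proofs of Section 5

### D.1 Proof of the lower bound in Section 5.1

Notation introduced here is local to this subsection. Choose integers $p\ge7$ and $J\ge1$, both $O(1/\delta)$, such that

$$\frac{J(p-6)}{2p(2J+1)}\ge\frac14-\delta.\tag{5}$$

Let $z$ be the largest integer with $20J(3z)^{p(2J+1)}\le m$. We take $m_\delta$ large, so that $z$ is large in terms of $\delta$. Put

$$\Omega=[3z]^p,\qquad b=|\Omega|,\qquad B=b^J,\qquad G=z^p.$$

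**Step 1: a random induced matching.** We start from the sphere construction of Behrend (1946) and Ruzsa and Szemerédi (1978). Graphs with many induced matchings were used to hide a matching in the streaming lower bounds of Goel et al. (2012).

Some sphere $A=\{v\in[z]^p:\|v\|^2=R\}$ has size $a\ge z^{p-2}/p$. Also $a\le z^{p-1}\le G/2$. Form a bipartite graph on two copies of $\Omega$, joining $x$ to $y$ when $\|x-y\|^2=R$. For $g\in[z]^p$, let

$$\mathcal M_g=\{(g+v,\ g+2v):v\in A\}.$$

These matchings are edge-disjoint, because an edge $(x,y)$ determines $g=2x-y$. Each is *induced*, meaning that there are no other edges between its endpoints. Indeed, for $v,v'\in A$, the equality $\|2v'-v\|^2=R$ forces $\langle v,v'\rangle=R$, and so $v=v'$.

Join $x,y\in\Omega^J$ when they are joined in all $J$ coordinates. Define a random matching $\mathcal M$ of depth $J$ recursively. Draw $g$ uniformly, and extend each edge of $\mathcal M_g$ by an independent matching of depth $J-1$ on the remaining coordinates. A matching of depth zero is a single edge.

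By induction, $\mathcal M$ is induced, has $a^J$ edges, and contains any given edge with probability at most $G^{-J}$.

Put $\xi=1/(Ja)$. Two independent matchings of any common depth satisfy

$$\mathbb E(1+\xi)^{|\mathcal M\cap\mathcal M'|}\le1+\xi.\tag{6}$$

To see this, let $f_l$ be the left side at depth $l$. Then $f_0=1+\xi$, and by induction

$$f_{l+1}=1+\frac{f_l^a-1}G\le1+\frac{e^{a\xi}-1}G\le1+\frac{2a\xi}G\le1+\xi.$$

**Step 2: the matrix.** Set

$$\nu=\Big\lfloor\frac{n-1}B\Big\rfloor,\quad\kappa=\frac{\nu\xi}2,\quad\tau=\Big\lfloor\frac TB\Big\rfloor,\quad s=\Big\lceil\frac{1000\,T}{\nu(Ga)^J}\Big\rceil,\quad\varepsilon=s^{-1/2},\quad\gamma=\frac1{2J(9pz^2)^2}.$$

Since $n\ge m\ge20JbB^2$ and $T\ge n^9$, for large $m$ we have

$$\nu\ge\frac n{2B},\quad\kappa\ge1000,\quad s\le\frac\tau2,\quad\frac{\nu(Ga)^J}{2000\,T}\le\varepsilon^2\le\frac{n^2}T,\quad\gamma\ge\frac1n\ge2\varepsilon.\tag{7}$$

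Define

$$\Phi(x,y)=\gamma\sum_{l=1}^J\big(\|x_l-y_l\|^2-R\big)^2.$$

This matrix has rank at most $J(p+2)^2$. It vanishes on edges and lies in $[\gamma,1/2]$ elsewhere.

The items are the pairs $(y,c)\in\Omega^J\times[\nu]$. The remaining columns of $M$, of which there is at least one, are zero. Each *class* $x\in\Omega^J$ has $10JaB$ pairs of users. This uses at most $m$ rows, and any remaining rows are zero.

Draw $\mathcal M$ and independent uniform labels $c_y\in[\nu]$. In each pair of users, independently declare a uniformly chosen member *active*. For a user $i$ of class $x$, let

$$M_{i,(y,c)}=-\Phi(x,y)+\varepsilon\,\mathbf 1\{i\text{ active},\ x\text{ matched}\}\,\mathbf 1\{y\text{ matched},\ c=c_y\}.$$

Then $M$ has entries in $[-1,1]$ and rank at most $J(p+2)^2+1$.

Call $(y,c)$ *plausible* for $x$ if $\Phi(x,y)=0$, and *implausible* otherwise. If $(x,y)\in\mathcal M$, call $(y,c_y)$ the *special item* of $x$. Since $\mathcal M$ is induced, it is the only plausible item with nonzero mean for the active users of class $x$. Every offer of an implausible item costs at least $\gamma/2$.

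**Step 3: the arrivals.** Serve the classes in a fixed order, for $\tau$ rounds each. The last user stays for any remaining rounds, which we disregard.

Within a class, give each plausible item a *score*, initially one. A reward $\zeta\in\{-1,1\}$ from this item multiplies its score by $1+\varepsilon\zeta$. Once the score reaches $\kappa$, it is frozen.

Whenever a score freezes, the current user leaves and a member of the next pair arrives. Send the active member of a pair, unless the score of the class's special item has frozen. In that case send the inactive member. If the class runs out of pairs, keep its current user. These arrivals satisfy Assumption 3.

Only one member of each pair is ever seen, and its index within the pair is a fresh fair coin. We regard these indices as part of the learner's randomness.

**Step 4: an ideal experiment.** Modify the experiment in two ways. Allow unlimited pairs, and give implausible items mean exactly $-\Phi(x,y)$. The learner's behavior on additional users is defined arbitrarily.

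We generate this experiment from *stacks* of $T$ rewards, one for each class and item. The stacks are independent given $\mathcal M$ and $(c_y)$. A plausible item that is not special has a stack of fair signs. A special stack has conditional mean $\varepsilon$ until its score freezes, and is fair afterwards. The transcript is a function of the stacks and the learner's randomness alone.

Let $\mathbb P_0$ be the law under which all plausible stacks are fair. A score is then a nonnegative martingale with mean one, bounded by $2\kappa$. It freezes with probability at most $1/\kappa$.

The density of a special stack with respect to a fair one is its final score. This density has second moment at most $2\kappa$. The density of the first $s$ entries has second moment at most $(1+\varepsilon^2)^s\le e$.

For one edge $(x,y)$ with a uniform label $c_y$, the density is the average of $\nu$ independent final scores. Its second moment is at most $1+2\kappa/\nu=1+\xi$. Under $\mathbb P_0$, the densities of distinct edges are independent with mean one. By (6), the density of a random matching of any depth therefore has second moment at most $1+\xi$.

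**Step 5: few special items are found.** Say that a plausible item is *found* in class $x$ if it is offered there at least $s$ times or its score freezes. For the item $(y,c)$, this implies the event $\mathcal F_{xyc}$ that it is offered at least $s$ times or that the first $s$ entries of its stack would freeze its score. This event does not depend on later entries of that stack.

Choose an edge of $\mathcal M$ uniformly, and condition on this edge and its label being $(x,y,c)$. The rest of $\mathcal M$ then consists of $J(a-1)$ independent random matchings of smaller depths, supported on disjoint sets of edges.

Consider the joint density of the first $s$ entries of the chosen stack and of all other stacks. By Step 4, its second moment is at most $e(1+\xi)^{Ja}\le e^2$. Cauchy–Schwarz yields

$$\mathbb P(\mathcal F_{xyc}\mid x,y,c)\le e\sqrt{\mathbb P_0(\mathcal F_{xyc})}.$$

Each triple $(x,y,c)$ is chosen with probability at most $1/(\nu(Ga)^J)$. At most $T/s$ triples are offered $s$ times. By Jensen's inequality, the expected fraction of special items that are found is at most

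$$e\Big(\frac T{s\nu(Ga)^J}+\frac1\kappa\Big)^{1/2}\le e\sqrt{0.002}<\frac18.$$

With probability at least $3/4$, at most half of the special items are found.

By (1), except with probability $Be^{-B}$, every class has at most $2n/\kappa+B\le8JaB+B$ fair stacks that freeze. It then needs at most $8JaB+B+2\le10JaB$ pairs of users.

**Step 6: the real experiment.** Put $W=\lceil2\varepsilon T/\gamma\rceil$. Stop both experiments when $W$ implausible offers have been made or a class needs more than $10JaB$ pairs.

Until then, the experiments differ only in the rewards of implausible offers. Each such offer contributes at most $\varepsilon^2/(1-\Phi^2)\le2\varepsilon^2$ to the Kullback–Leibler divergence. By Pinsker's inequality and (7), the joint laws of $\mathcal M$, the labels and the stopped transcript are at total variation distance at most $\varepsilon\sqrt W=O(n^{-1/4})$.

For large $m$, one of the following therefore occurs in the real experiment with probability at least $1/2$.

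- There are $W$ implausible offers. The regret is then at least $W\gamma/2\ge\varepsilon T$.
- At least half of the special items are not found. In each of these classes all users are active, and at least $\tau-s\ge\tau/2$ rounds cost at least $\varepsilon$. The regret is then at least $a^J\varepsilon\tau/4\ge(a/b)^J\varepsilon T/8$.

Using (7), we conclude that

$$R_T\ge\frac1{16}\Big(\frac ab\Big)^J\varepsilon T\ge c_\delta\Big(\frac ab\Big)^J\Big(\frac{Ga}b\Big)^{J/2}\sqrt{nT}\ge c_\delta\,z^{J(p-6)/2}\sqrt{nT},$$

where $c_\delta$ may change from one expression to the next. By the choice of $z$ and (5), this is at least $c_\delta m^{1/4-\delta}\sqrt{nT}$. The bound holds on average over the random instance, and hence for some fixed instance. ∎

### D.2 Proof of the upper bound in Section 5.3

We show that Algorithm 2 gives a $(\Lambda^8,\Gamma)$-scheme. If $k\ge n$, probe everything. If $k<w$, there is nothing to prove, since $\Gamma/k>m$. So assume $w\le k<n$. We treat the end of the horizon as a departure.

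**Step 1: a good expert.** Fix the realized users, fitted values and cells. Apply Proposition 3(c) independently $L$ times to all users who finished Pass 2, with $\pi=1/(2h)$.

Say that a guess *spoils* a cell if $S$ contains a user with an error in that cell. By Proposition 2(c), this has probability at most $1/2$. The probability that some cell is spoiled by all $L$ guesses is at most $mn2^{-L}<1/2$.

The expected number of users who are exceptional for at least one guess is at most $2hL\sigma\le2hH$. By Markov's inequality and Proposition 3(b) with $\theta=\eta$, there is an expert $\mathcal E^*$ that lists every large entry of all but $4hH$ users.

**Step 2: the weights.** A hit at $j$ multiplies the total weight by $1+\omega_jq/p_j\le1+qw/k$. Each user causes at most one hit. The final total weight is therefore at most $\exp(H+mqw/k)$.

For a fixed expert $\mathcal E$, let $Z_{\mathcal E}$ count the coins tossed in step 3 for large entries that $\mathcal E$ lists. A head on such a coin is a hit whether or not the user leaves. The reciprocal of the resulting weight factor thus has conditional mean

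$$1-p_j+\frac{p_j}{1+q/p_j}=1-\frac{p_jq}{p_j+q}\le e^{-q/2},$$

because $p_j\ge q$. All other updates can only increase the weight of $\mathcal E$.

By Markov's inequality for the corresponding supermartingale, the final weight of $\mathcal E$ is at least $\exp(qZ_{\mathcal E}/2-H-L)$, except with probability $e^{-H-L}$. A union bound gives, with high probability and simultaneously for all experts,

$$Z_{\mathcal E}\le\frac{6H}q+\frac{2mw}k.$$

In particular this holds for $\mathcal E^*$, although that expert was chosen after the run.

**Step 3: lost users.** A lost user has a large entry with $p_j<1$. Since the user finishes, its scan reaches the first such entry and tosses the coin. Unless the user is among the $4hH$ exceptions of Step 1, this toss is counted in $Z_{\mathcal E^*}$.

The number of lost users is therefore at most

$$4hH+\frac{6H}q+\frac{2mw}k\le\frac{14LHn+2mw}k\le\frac{\Lambda^8\Gamma}k,$$

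because $Hn=\Lambda^6\Gamma$ and $mw=\Gamma$. Proposition 1 now proves Theorem 7. ∎
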